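# A Short Proof of a Corrected Node Merger Theorem for Stochastic Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooker (CPAIOR 2022) gave three conditions under which node merger in a stochastic decision diagram is claimed to yield a bound on the optimal value of a stochastic dynamic program. We show by a three-stage example that the theorem is false as printed. Its proof assumes that one control satisfies the requirements of two separate conditions. With that assumption made explicit, we prove the theorem by a single backward induction, with no auxiliary lemmas or intermediate diagrams. The setting is a finite horizon with finitely many controls and outcomes, and probabilities, costs and available controls may all depend on the state. The corrected theorem covers both of Hooker's applications, maximum clique and job sequencing.

**Keywords:** stochastic decision diagrams · stochastic dynamic programming · node merger · simulation relations

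## 1 Introduction

A decision diagram for a dynamic programming (DP) model can be kept narrow by merging nodes while it is built. The narrow diagram is useful when its optimal value bounds that of the model. Hooker [6] extended this technique to stochastic decision diagrams (SDDs). His main result, Theorem 1 of [6], states that three conditions (C1)–(C3) guarantee the bound.

Our aim is a simpler proof of that result, but the statement must first be corrected. **As printed, the theorem is false, so we do not prove it in that form.** Condition (C2) compares the successors of two states under the same control, while (C3) permits a change of control. The published proof applies (C2) after this change. We give an instance that meets every printed hypothesis and has optimal value 1/2, yet receives the "lower bound" 3/4.

We therefore prove the theorem under (C1) and the hypothesis that the published argument actually uses: the control supplied by (C3) must also lead to relaxed successors. We assume nothing further about the finite-horizon model, and the conclusion is unchanged. A cost condition that [6] imposes on relaxed states turns out to be unnecessary.

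The argument in [6] first enlarges the diagrams with unreachable nodes. It proves a lemma on immediate costs and then, by backward induction, a lemma on costs-to-go. A second induction runs forward through a sequence of partially merged diagrams, one merger at a time. We instead compare each *node* of the finished diagram directly with every *state* of the model that it relaxes. One induction then suffices.

## 2 Related Work

Relaxed decision diagrams originate in [1], and the survey [2] describes their use in optimization. Hooker [4] gave merger conditions for deterministic models, which are restated in [5]. Those conditions never change the control, so the difficulty discussed here does not arise. We know of no proof of the stochastic theorem other than that in [6], and of no earlier correction.

The ingredients of our proof are familiar. Comparing value functions by backward induction is standard for Markov decision processes; see Puterman [8, Sect. 4.7] and Müller [7]. Our corrected condition is a simulation condition in the tradition of Milner [3] and, for probabilistic systems, Segala and Lynch [9]. Torralba and Hoffmann [10] use simulations that may answer one action with another to establish dominance in deterministic planning. The calculation in our induction step, including the choice of the numbers $\eta_\omega$, comes from Lemma 2 of [6]. Our contributions are the counterexample and an induction hypothesis that lets this calculation prove the whole theorem. None of the proofs below relies on a cited result.

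## 3 Stochastic Dynamic Programming

We use the model of [6]. Stage $i\in\{1,\dots,n\}$ has a set of states, a finite set $\mathcal X_i$ of controls, and a finite set $\Omega_i$ of outcomes. In state $S$, a nonempty set $\mathcal X_i(S)\subseteq\mathcal X_i$ of controls is available. Under control $x$, outcome $\omega$ has probability $p_{i\omega}(S,x)$, incurs the real cost $c_{i\omega}(S,x)$, and leads to state $\phi_{i\omega}(S,x)$. These functions are defined for all states, controls and outcomes, including outcomes of probability zero. There is one initial state $S_1$, and one terminal state in stage $n+1$.

For a vector $\eta\in\mathbb R^{\Omega_i}$, write

$$Q_i(S,x,\eta)=\sum_{\omega\in\Omega_i}p_{i\omega}(S,x)\big[c_{i\omega}(S,x)+\eta_\omega\big].$$

The optimal cost-to-go is defined for every state, reachable or not, by $h_{n+1}=0$ and

$$h_i(S)=\min_{x\in\mathcal X_i(S)}\sum_{\omega\in\Omega_i}p_{i\omega}(S,x)\big[c_{i\omega}(S,x)+h_{i+1}(\phi_{i\omega}(S,x))\big].\tag{1}$$

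Two examples are studied in [6]. In both, the transitions of stage $n$ are directed to the terminal state.

In the *maximum clique* problem, edge $(i,j)$ is present with probability $p_{ij}$. The state is the set $S$ of vertices accepted so far, and $x\in\{0,1\}$ indicates whether to try vertex $i$. Let $q_i(S)=\prod_{j\in S}p_{ij}$. Outcome 1 has probability $x\,q_i(S)$, costs $-1$, and leads to $S\cup\{i\}$. Outcome 0 has the remaining probability, costs nothing, and leads to $S$. We have negated the objective to obtain a minimization problem.

In the *job sequencing* problem with $n$ jobs, a state $(S,f)$ in stage $i$ consists of a set $S$ of at most $i-1$ scheduled jobs and a finish time $f$. The available controls are the jobs outside $S$. Job $x$ has release time $r_x$ and due date $d_x$, and it takes time $t_{x\omega}$ with probability $p_{x\omega}$. With $f'=\max\{r_x,f\}+t_{x\omega}$, the cost is $\max\{0,f'-d_x\}$ and the next state is $(S\cup\{x\},f')$.

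## 4 Relaxed SDDs

Suppose each stage has a merger operation $\oplus$ on its states and a relation "$\bar S$ relaxes $S$." We do not assume that the relation is transitive. The terminal state relaxes itself.

Top-down compilation begins with a root $r$ whose state is $S_1$. Let $u$ be a node in layer $i$, with state $S(u)$. For each available control $x$ and each outcome $\omega$ of positive probability, an arc is drawn from $u$ to a node with state $\phi_{i\omega}(S(u),x)$. The arc carries probability $p_{i\omega}(S(u),x)$ and cost $c_{i\omega}(S(u),x)$. Any number of mergers may then be performed in the new layer before it is expanded. A merger replaces two nodes $v,v'$ by one node with state $S(v)\oplus S(v')$, which inherits their incoming arcs.

Let $\bar D$ be the resulting SDD, and let $v(u,x,\omega)$ be the node at which the arc just described finally ends. Costs-to-go in $\bar D$ are given by $\bar h_{n+1}=0$ and

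$$\bar h_i(u)=\min_{x\in\mathcal X_i(S(u))}\sum_{\omega}p_{i\omega}(S(u),x)\big[c_{i\omega}(S(u),x)+\bar h_{i+1}(v(u,x,\omega))\big],\tag{2}$$

where the sum is over outcomes of positive probability. The optimal cost of $\bar D$ is $c(\bar D)=\bar h_1(r)$. Compilation without mergers gives the exact diagram $D$. In that case (2) reduces to (1), so $c(D)=h_1(S_1)$. As in [6], $\bar D$ is a *relaxation* of $D$ if $c(\bar D)\le c(D)$.

## 5 Conditions for Node Merger

The hypotheses of [6] are the following, for each stage $i$. The first is inequality (11) of that paper, where it is a standing assumption.

- **(C0)** If $\bar S$ relaxes $S$, then $p_{i\omega}(\bar S,x)c_{i\omega}(\bar S,x)\le p_{i\omega}(S,x)c_{i\omega}(S,x)$ for all $x$ and $\omega$.
- **(C1)** $S\oplus S'$ relaxes $S$ and $S'$.
- **(C2)** If $\bar S$ relaxes $S$, then $\phi_{i\omega}(\bar S,x)$ relaxes $\phi_{i\omega}(S,x)$ for all $x$ and $\omega$.
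- **(C3)** If $\bar S$ relaxes $S$, then for each $x\in\mathcal X_i(S)$ and $\eta\in\mathbb R^{\Omega_i}$, some $\bar x\in\mathcal X_i(\bar S)$ satisfies $Q_i(\bar S,\bar x,\eta)\le Q_i(S,x,\eta)$.

In (C3), [6] writes $\mathcal X_i$ for both control sets. We have made availability explicit, as recursion (1) requires. The distinction plays no part in the following counterexample.

**Proposition 1.** *There is a model that satisfies* (C0)–(C3), *with all controls available and all outcome probabilities positive, in which one merger gives $c(\bar D)>c(D)$.*

*Proof.* Let $n=3$ and $\mathcal X_i=\Omega_i=\{0,1\}$. Stages 2 and 3 have states 0 and 1. In these stages, $\bar S$ relaxes $S$ when $\bar S\le S$, and $\oplus$ is the minimum. The initial state relaxes itself. The remaining data are as follows.

| Stage | Outcome probabilities | Cost | Next state |
|---|---|---|---|
| 1 | $1/2$ each | $0$ | $\omega$ |
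| 2 | $\omega=x$ with probability $3/4$ if $S=0$, and $1/4$ if $S=1$ | $0$ | $1$ if $\omega=x$, otherwise $0$ |
| 3 | $1/2$ each | $S$ | terminal |

Conditions (C0) and (C1) are immediate. Condition (C2) holds because the next state depends only on $x$ and $\omega$, and every state relaxes itself. In (C3) we can take $\bar x=x$, except in stage 2 with $\bar S=0$ and $S=1$. There we take $\bar x=1-x$. Outcome $x$ then has probability $1/4$ under both $(S,x)$ and $(\bar S,\bar x)$, and the costs are zero, so (C3) holds with equality.

Now $h_3(S)=S$, whence $h_2(0)=3/4$, $h_2(1)=1/4$ and $c(D)=1/2$. Merging the two nodes of layer 2 leaves a single node with state 0, so that $c(\bar D)=3/4$. □

The example also refutes Lemma 2 of [6], since state 0 relaxes state 1 in stage 2 but has the larger cost-to-go. The faulty step follows inequality (14) of that paper. It asserts that $\phi_{i\omega}(\bar S,\bar x)$ relaxes $\phi_{i\omega}(S,x)$, which (C2) guarantees only when $\bar x=x$. We attach exactly this assertion to the control supplied by (C3).

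- **(C4)** If $\bar S$ relaxes $S$, then for each $x\in\mathcal X_i(S)$ and $\eta\in\mathbb R^{\Omega_i}$, some $\bar x\in\mathcal X_i(\bar S)$ satisfies both
  - (a) $Q_i(\bar S,\bar x,\eta)\le Q_i(S,x,\eta)$, and
  - (b) $\phi_{i\omega}(\bar S,\bar x)$ relaxes $\phi_{i\omega}(S,x)$ for all $\omega$.

Condition (C4) takes the place of (C0), (C2) and (C3).

**Theorem 1.** *For a model as in Sect. 3 that satisfies* (C1) *and* (C4), *every SDD $\bar D$ compiled with node merger is a relaxation of $D$.*

*Proof.* Write $\bar S\preceq S$ if $\bar S$ is obtained from $S$ by a chain of zero or more relaxations. Condition (C4) remains true with $\preceq$ in place of "relaxes": apply it to each link of the chain in turn with the same $\eta$, taking $\bar x=x$ if the chain is empty. By (C1), every arc of $\bar D$ satisfies

$$S(v(u,x,\omega))\preceq\phi_{i\omega}(S(u),x).\tag{3}$$

We show by backward induction on $i$ that, for every node $u$ in layer $i$ and every state $S$ in stage $i$,

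$$S(u)\preceq S\quad\Longrightarrow\quad\bar h_i(u)\le h_i(S).\tag{4}$$

Both costs are zero for $i=n+1$. For $i\le n$, suppose $S(u)\preceq S$. Let $x$ attain the minimum in (1), set $\eta_\omega=h_{i+1}(\phi_{i\omega}(S,x))$, and take $\bar x$ from (C4) with $\bar S=S(u)$. By (3) and (b), each arc leaving $u$ under $\bar x$ satisfies

$$S(v(u,\bar x,\omega))\preceq\phi_{i\omega}(S(u),\bar x)\preceq\phi_{i\omega}(S,x).$$

The induction hypothesis therefore gives $\bar h_{i+1}(v(u,\bar x,\omega))\le\eta_\omega$. By (2) and (a),

$$\bar h_i(u)\le Q_i(S(u),\bar x,\eta)\le Q_i(S,x,\eta)=h_i(S).$$

This proves (4). Taking $u=r$ and $S=S_1$ gives $c(\bar D)\le c(D)$. □

The mergers enter the proof only through (3). Their number and order are irrelevant, and a layer may contain several nodes with the same state, as it can in the implementation of [6].

The printed conditions do suffice in two broad cases. The second is Corollary 2 of [6], with the availability of controls made explicit.

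**Corollary 1.** *Suppose* (C1) *and* (C2) *hold. Node merger yields a relaxation of $D$ if either*

1. *condition* (C3) *holds, and $\phi_{i\omega}(S,x)$ does not depend on $x$; or*
2. *condition* (C0) *holds, $p_{i\omega}(S,x)$ does not depend on $S$, and $\mathcal X_i(S)\subseteq\mathcal X_i(\bar S)$ whenever $\bar S$ relaxes $S$.*

*Proof.* We check (C4). In case 1, take $\bar x$ from (C3), which gives (a). Since $\phi_{i\omega}(\bar S,\bar x)=\phi_{i\omega}(\bar S,x)$, condition (C2) gives (b). In case 2, take $\bar x=x$, so that (C2) again gives (b). The terms involving $\eta$ agree on the two sides of (a), and summing (C0) over $\omega$ compares the remaining terms. □

Both applications, Corollaries 1 and 3 of [6], now follow.

**Corollary 2.** *The merger operation $S\cap S'$ yields a relaxed SDD for the maximum clique problem. The operation $(S\cap S',\min\{f,f'\})$ does so for the job sequencing problem.*

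*Proof.* For maximum clique, let $\bar S$ relax $S$ when $\bar S\subseteq S$. Then (C1) and (C2) are clear, and the next state depends only on the current state and the outcome. Moreover,

$$Q_i(S,x,\eta)=\eta_0+x\,q_i(S)\,\delta,\qquad\text{where }\delta=\eta_1-\eta_0-1.$$

Since $q_i(\bar S)\ge q_i(S)\ge0$, we satisfy (C3) by taking $\bar x=1$ if $\delta<0$ and $\bar x=0$ otherwise. Case 1 of Corollary 1 applies.

For job sequencing, let $(\bar S,\bar f)$ relax $(S,f)$ when $\bar S\subseteq S$ and $\bar f\le f$, which gives (C1). The probabilities do not depend on the state, and shrinking $S$ makes more jobs available. The new finish time and the cost are nondecreasing in $f$, and $\bar S\cup\{x\}\subseteq S\cup\{x\}$. Thus (C0) and (C2) hold, and case 2 applies. □

Finally, one can keep the printed conditions and change the diagram instead. Define the *paired model* to have controls $(x,y)\in\mathcal X_i\times\mathcal X_i$. Control $(x,y)$ uses the transitions of $x$ and the probabilities and costs of $y$.

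**Corollary 3.** *Suppose every control is available in every state and* (C1)–(C3) *hold. Then every SDD compiled with node merger from the paired model has optimal cost at most $c(D)$.*

*Proof.* Given $(x,y)$ and $\eta$, take the control $(x,\bar y)$, where (C3) supplies $\bar y$ for $y$. Then (a) follows from (C3) and (b) from (C2), so the paired model satisfies (C4). By Theorem 1, the cost of the compiled SDD is at most the optimal value of the paired model. That value is at most $c(D)$, because the controls $(x,x)$ reproduce the original model. □

## 6 Conclusion

The merger theorem of [6] fails as printed, because the control that matches outcome probabilities need not preserve relaxation of the successor states. When one control is required to do both, the theorem follows from the single invariant (4): the cost-to-go of a node bounds that of every state it relaxes. The merger rules proposed in [6] for maximum clique and job sequencing meet this requirement, so the bounds they produce remain valid. For a new model in which (C3) needs a change of control and transitions depend on the control, one should verify (C4) rather than (C2) and (C3) separately.
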